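# On the Rate of Comparative Learning with Limited Labeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparative learning, the labels come from an unknown member of a source class, and the learner must match the best member of a different benchmark class. The mutual VC dimension $d$ decides whether this is possible, but known bounds place the number of labels only between $d/\epsilon$ and $\tilde O(d/\epsilon^2)$. We determine the exponent of $1/\epsilon$ for every pair of classes with $d\ge2$. Our main result is that $n$ labels suffice for expected excess error $\lceil\Lambda_{n+1}\rceil/(n+1)$, where $\Lambda_n$ is the largest Rademacher complexity of the benchmark class on a set of at most $n$ points shattered by the source class. The exponent is $1$ if the source class has uniformly bounded VC dimension on the sets where two benchmarks conflict. For all other learnable pairs it is $2$. For total classes, $\Lambda_n/n$ is also the minimax rate of proper learning with a known marginal distribution, up to logarithmic factors. If the source class has VC dimension $v$, the worst-case label complexity of both problems over total classes is $\Theta(\min\{\sqrt{dv}/\epsilon,\ d/\epsilon^2\})$.

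## 1 Introduction

A classifier is often judged against a class that did not produce its labels. In model compression, the labels may come from a large network, while the aim is to be as accurate as the best small decision tree. In screening, a diagnosis may be a complicated function of many measurements, while the standard to meet is the best short checklist. Following Hu and Peale (2023), we call the class that produces the labels the *source*, the class to be matched the *benchmark*, and the task *comparative learning*.

Hu and Peale showed that learning is possible exactly when the mutual VC dimension $d$ is finite. This is the largest size of a set shattered by both classes. At constant confidence and for $d\ge2$, they bounded the number of labels needed for excess error $\epsilon$ between
$$\Omega(d/\epsilon)\qquad\text{and}\qquad O\big(d\,\epsilon^{-2}\log^2(d/\epsilon)\big).\tag{1}$$

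The gap of order $1/\epsilon$ cannot be closed in terms of $d$. When the two classes coincide, the problem is realizable and the lower bound is attained. When the source contains every function, two constant benchmarks can already require order $1/\epsilon^2$ labels (Ben-David and Urner, 2014). This leaves open which pairs admit the fast rate, and whether intermediate exponents occur. The usual arguments do not answer this question, because a learnable pair can consist of two classes of infinite VC dimension.

We answer it by measuring the complexity of the benchmark only on sets that the source shatters. We first show that the resulting quantity bounds the excess error with leading constant one (Theorem 2.1). This yields a classification of all pairs with $d\ge2$ into three rates (Theorem 2.2), the exact worst-case dependence on the dimensions (Theorem 2.3), and the same classification in the high-probability model of (1) (Theorem 2.4).

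We then consider learners that must output a member of the benchmark class and have access to unlabeled data. We construct a learner that imputes labels by a majority vote and corrects the imputations on held-out examples. It is optimal up to logarithmic factors for every pair of total classes with $d\ge2$ (Theorems 3.1 and 3.2), even when the source class itself cannot be learned.

Section 1.1 gives the definitions and Section 1.2 reviews earlier work. Section 2 derives the rates, Section 3 constructs the proper learner, and Section 4 treats finite unlabeled samples. Section 5 states what remains open. All proofs are in Appendix B.

### 1.1 Problem Setup

We take the domain $\mathcal X$ to be countable, so that no measurability questions arise. A hypothesis is a map $\mathcal X\to\{-1,+1,*\}$, where $*$ means undefined. It is *total* if it never takes the value $*$, and a class is total if all its members are. Let $G$ be the source class and $H$ the benchmark class, both nonempty and known to the learner.

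An *instance* consists of a distribution $P$ on $\mathcal X$ and a target $g\in G$ that is defined on the support of $P$. The learner observes independent points $x_1,\dots,x_n\sim P$ with labels $y_i=g(x_i)$. The error and excess error of a hypothesis $f$ are
$$\operatorname{err}(f)=P(f(x)\ne g(x)),\qquad \mathcal E(f)=\operatorname{err}(f)-\inf_{h\in H}\operatorname{err}(h).$$
The value $*$ always counts as a mistake.

**Definition 1 (Four settings).** For each setting $j$ below, let $\epsilon^j_n$ be the infimum over learners of the supremum over instances of $\mathbb E\,\mathcal E$.

| | Output must lie in $H$ (proper) | Output is arbitrary |
|---|---|---|
| $P$ unknown | Setting I | Setting II |
| $P$ known | Setting III | Setting IV |

Setting II is the model of Hu and Peale. Settings III and IV model unlimited unlabeled data. A lower bound in Setting IV holds in all four settings.

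A class *shatters* a finite set $U$ if every $\sigma\in\{\pm1\}^U$ is the restriction of one of its members. We write $v=\operatorname{VC}(G)$, and $d$ for the supremum of the sizes of sets shattered by both $G$ and $H$.

**Definition 2 (Conflict dimension).** The *conflict set* of $h,h'\in H$ is the set of points where one equals $+1$ and the other $-1$. The *conflict dimension* $D$ is the supremum of the sizes of sets that are shattered by $G$ and lie in a single conflict set.

We always have $d\le D\le v$.

**Definition 3 (Shattered Rademacher complexity).** For a finite set $U$ and uniform $\sigma\in\{\pm1\}^U$, let
$$R_H(U)=|U|-2\,\mathbb E\min_{h\in H}\big|\{x\in U:h(x)\ne\sigma_x\}\big|,$$
and let
$$\Lambda_n=\max\{R_H(U):\ U\text{ is shattered by }G,\ |U|\le n\}.$$

For total $H$, we have $R_H(U)=\mathbb E\max_h\sum_{x\in U}\sigma_xh(x)$, the usual unnormalized Rademacher complexity. The next lemma relates $\Lambda_n$ to the three dimensions.

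**Lemma 1.1.** For every pair of classes,
$$d\wedge n\le\Lambda_n\le D,\qquad \Lambda_n\le4\sqrt{d\,(v\wedge n)\log(1+v\wedge n)}.$$
If $H$ is total, then $\Lambda_n\le C\sqrt{d\,(v\wedge n)}$.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $[m]=\{1,\dots,m\}$. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. Given points $x_1,\dots,x_m$, possibly repeated, we define $R_H(I)$ and shattering for index sets $I\subseteq[m]$ by using one sign per index. A shattered index set necessarily consists of distinct points. For $A\subseteq\{\pm1\}^m$, the set $E(A)$ consists of the unordered pairs in $A$ that differ in exactly one coordinate.

### 1.2 Related Literature

**Comparative learning and deterministic labels.** Hu and Peale (2023) proved (1) using the theory of partial concept classes of Alon et al. (2021). When $G$ contains every function and $H$ is total, Ben-David and Urner (2014) showed that the Hamming diameter of $H$ separates fast rates from slow ones. Bousquet and Zhivotovskiy (2021) extended this to bounded label noise. In that case $D$ equals the diameter. We allow arbitrary source classes and partial benchmarks. The two-step selection behind Theorem 2.4 is related to the method of Bousquet and Zhivotovskiy and to the star algorithm of Audibert (2007).

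**One-inclusion graphs.** Haussler, Littlestone and Warmuth (1994) proved that $|E(A)|\le\operatorname{VC}(A)|A|$ and deduced the realizable rate $v/(n+1)$. Agnostic versions of their algorithm were studied by Long (1999), Asilis et al. (2024) and Dughmi, Kalayci and York (2025). The last of these relates the error on the full cube to Rademacher complexity. We use the same kind of algorithm with a new edge inequality. The recursive family of shattered sets in its proof is classical (Pajor, 1985; Anstee, Rónyai and Sali, 2002). What we add is a coupling of that family with an independent sign vector.

**Learning from imputed labels.** Urner, Shalev-Shwartz and Ben-David (2011) learn a rich predictor, use it to label unlabeled data, and fit a simple predictor to the result. Boix-Adserà (2024) studies the case where the rich predictor is given. Correcting imputations by observed residuals goes back at least to Robins, Rotnitzky and Zhao (1994); see also Angelopoulos et al. (2023) and Zhu et al. (2023). Kallus and Mao (2020) show that, when the distribution of the unlabeled variables is known, only the residual term of such an estimator contributes to its variance. Lemma 3.1 is a form of this observation that is uniform over $H$. In analyzing the majority vote, we group points by their error probability as Aden-Ali et al. (2024) do.

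## 2 Rate Analysis

### 2.1 Rates for Every Pair of Classes

Our main upper bound needs neither unlabeled data nor any assumption on the classes.

**Theorem 2.1.** For every $G$ and $H$, there is a deterministic learner in Setting II such that, on every instance,
$$\mathbb E\,\mathcal E\le\frac{\lceil\Lambda_{n+1}\rceil}{n+1}.$$

The learner orients the graph of label patterns that $G$ realizes on the training points and the test point. Each pattern is allowed as many outgoing edges as the best benchmark makes mistakes on it, plus $\lceil\Lambda_{n+1}\rceil$. The following inequality guarantees that such an orientation exists.

**Lemma 2.1 (Edge inequality).** Fix $x_1,\dots,x_m$, and let $\ell(u)=\min_{h\in H}|\{i:h(x_i)\ne u_i\}|$. For every nonempty $A\subseteq\{\pm1\}^m$,
$$|E(A)|\le\sum_{u\in A}\ell(u)+|A|\max_{I\text{ shattered by }A}R_H(I).$$

When $H$ realizes every pattern in $A$, this is exactly the inequality of Haussler, Littlestone and Warmuth.

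The bound is also nearly optimal for leave-one-out prediction, for each individual pair. On a shattered set $U$ with random labels, any leave-one-out rule makes at least $|U|/2$ mistakes on average, while the best benchmark makes $(|U|-R_H(U))/2$. Hence the minimax excess number of leave-one-out mistakes on at most $n$ points lies between $\Lambda_n/2$ and $\lceil\Lambda_n\rceil$.

We now classify the rates. As in (1), we assume $d\ge2$ to exclude degenerate pairs, for which the excess error can decay faster than $1/n$.

**Theorem 2.2 (Three rates).** Let $d\ge2$ and $j\in\{\mathrm{II},\mathrm{IV}\}$. For all $n\ge1$:

1. If $D<\infty$, then
$$\frac{(d-1)\wedge n}{8n}\le\epsilon^j_n\le\frac D{n+1}.$$
2. If $D=\infty$ and $d<\infty$, then
$$\frac1{8\sqrt n}\le\epsilon^j_n\le C\sqrt{\frac dn}$$
for total $H$. For partial $H$, the same holds with an extra factor $\sqrt{\log(en)}$ in the upper bound.
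3. If $d=\infty$, then $\epsilon^j_n\ge1/4$.

Thus no exponent strictly between $1/2$ and $1$ occurs. Knowing $P$ does not change the exponent for a learner with unrestricted output.

For an example, let $\mathcal X=\mathbb N\times\mathbb N$. Let $G$ contain the total functions that are nondecreasing along each row. Let $H$ contain the total functions that equal $-1$ outside at most $k$ rows, where $k\ge2$. Both classes have infinite VC dimension, and $H$ has infinite diameter. A finite set is shattered by $G$ exactly when it has at most one point per row, so $d=k$ and $D=2k$. The label complexity is therefore $\Theta(k/\epsilon)$. Adding the single constant function $+1$ to $H$ raises $d$ by one and makes $D$ infinite, so the exponent doubles.

### 2.2 Rates in Terms of the Dimensions

For total $H$, Lemma 1.1 and Theorem 2.1 give the rate $\sqrt{d(v\wedge n)}/n$. The next theorem shows that this is the best possible bound in terms of $d$ and $v$.

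**Theorem 2.3.** For all integers $1\le\bar d\le\bar v$, there are total classes with $\operatorname{VC}(G)\le\bar v$ and $\operatorname{VC}(H)=\bar d$ such that, for all $n\ge\bar d$,
$$\epsilon^{\mathrm{IV}}_n\ge\frac{\sqrt{\bar d\,(\bar v\wedge n)}}{60\,n}.$$

For $\epsilon$ below a universal constant, the worst-case number of labels needed for expected excess error $\epsilon$ is therefore
$$\Theta\Big(\min\Big\{\frac{\sqrt{dv}}\epsilon,\ \frac d{\epsilon^2}\Big\}\Big).\tag{2}$$
This is smaller, by a factor of up to $\sqrt{v/d}$, than the minimum of the realizable bound $v/\epsilon$ and the agnostic bound $d/\epsilon^2$.

### 2.3 Aside: High-Probability Guarantees

The excess error of an improper learner can be negative. Markov's inequality therefore does not turn Theorem 2.2 into a statement in probability, and we give a separate argument.

**Theorem 2.4.** If $1\le D<\infty$, there is a learner in Setting II such that, on every instance and with probability at least $1-\delta$,
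$$\mathcal E\le C\,\frac{D\log^2(en)+\log(1/\delta)}n.$$
If $D=\infty$, then for every $n$ and every learner in Setting IV, there is an instance on which $\mathcal E\ge1/(5\sqrt n)$ with probability at least $1/5$.

Together with (1), this settles the exponent in the original model. Fix a pair with $2\le d<\infty$ and a small constant $\delta$. The sample complexity is $\tilde\Theta(1/\epsilon)$ if $D<\infty$ and $\tilde\Theta(1/\epsilon^2)$ otherwise.

## 3 Proper Learner

In this section and the next, both classes are total and the output must belong to $H$. Here we work in Setting III.

### 3.1 Constructing a Proper Learner

Given an estimate $f$ of the target, one could minimize $P(h\ne f)$ over $H$. The usual guarantee for this method is proportional to $\operatorname{err}(f)$, which need not tend to zero when $v=\infty$. We add a correction that makes the estimated error of every $h$ unbiased, however poor $f$ is.

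**Definition 4 (Corrected-vote learner).** Fix an odd integer $L$, and let $b=\lfloor n/(2L)\rfloor$. If $b=0$, output any member of $H$. Otherwise:

1. Draw independent sequences $B_1,\dots,B_L$, each consisting of $b$ independent uniform indices from $[n]$.
2. For each sequence $B$, let $\hat g_B\in G$ be consistent with the examples indexed by $B$, chosen by a fixed rule that uses only those examples. Let $f$ be the majority vote of $\hat g_{B_1},\dots,\hat g_{B_L}$.
3. Let $T$ be the set of indices never drawn. Output $\hat h\in H$ that minimizes, to within $1/n$,
$$\widehat{\operatorname{err}}(h)=P(h\ne f)+\frac1{|T|}\sum_{i\in T}\Big(\mathbf 1\{h(x_i)\ne y_i\}-\mathbf 1\{h(x_i)\ne f(x_i)\}\Big).\tag{3}$$

Each summand in (3) vanishes where $f$ is correct. The benchmark class therefore matters only on the mistakes of $f$.

**Lemma 3.1.** Let $b\ge1$ and $M=\{i\in[n]:f(x_i)\ne y_i\}$. Then
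$$\mathbb E\,\mathcal E(\hat h)\le\frac{4\,\mathbb E R_H(M)+1}n.$$

The set $M$ may be large. However, any set of points that are frequently misclassified contains a large subset shattered by the source class. To state this, fix the labeled sample and let $e_i=\Pr_B(\hat g_B(x_i)\ne y_i)$. For $0<a\le1$, let $\chi(a)=(2/a)\log(2/a)$.

**Lemma 3.2.** Let $b\ge1$ and $0<\tau\le1$. Every set $I\subseteq\{i:e_i\ge\tau\}$ has a subset of size at least $|I|/\chi(\tau/(4L))$ that is shattered by $G$.

### 3.2 Properties of the Learner

**Theorem 3.1 (Upper bounds).** If $L$ is the smallest odd integer that is at least $8\log n$, then
$$\mathbb E\,\mathcal E(\hat h)\le C\,\frac{(1+\Lambda_n)\log^3(en)}n.$$
If $L=5$, then
$$\mathbb E\,\mathcal E(\hat h)\le C\,\frac{1+\sqrt{d\,(v\wedge n)}}n.$$

By Theorem 2.3, the second bound shows that (2) is also the worst-case label complexity in Setting III. The first bound is nearly optimal for each individual pair.

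**Theorem 3.2 (Lower bound).** For every pair of total classes with $d\ge2$,
$$\epsilon^{\mathrm{III}}_n\ge\frac{\Lambda_n}{128\,n\log_2(2n)}.$$

Hence $\epsilon_n^{\mathrm{III}}$ equals $\Lambda_n/n$ up to logarithmic factors that do not depend on the classes.

## 4 Extension: Finite Unlabeled Samples

Suppose now that $P$ is unknown and the learner receives $N\ge0$ additional unlabeled draws. Let $\epsilon_{n,N}$ be the minimax expected excess error of proper learners, so that $\epsilon_{n,0}=\epsilon^{\mathrm I}_n$.

**Theorem 4.1.** Let $1\le\bar d\le\bar v$ and $n\ge\bar d$. Over total classes with $\operatorname{VC}(G)\le\bar v$ and $\operatorname{VC}(H)\le\bar d$,
$$\sup_{G,H}\ \epsilon_{n,N}\asymp\frac{\sqrt{\bar d\,(\bar v\wedge n)}}n+\sqrt{\frac{\bar d}{n+N}}.$$

Without unlabeled data, a small source class does not improve the worst-case rate of proper learning. Attaining the rate of Setting III takes order $n^2/(\bar v\wedge n)$ points in total.

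## 5 Conclusion

The Rademacher complexity of the benchmark on sets shattered by the source bounds the excess error of comparative learning. It yields the rate exponent for every pair with $d\ge2$ and the exact worst-case label complexity for total classes. It also gives the rate of proper learning with a known marginal, up to logarithmic factors.

We have not determined the optimal logarithmic factors in Theorem 2.4, in Theorems 3.1 and 3.2, or for partial benchmarks in Theorem 2.2. For improper learning from independent samples, we also do not claim that $\Lambda_n$ gives the best leading constant for each individual pair.

## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy (2024). Majority-of-three: The simplest optimal learner? *COLT*.
- N. Alon, S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic (2023). Prediction-powered inference. *Science*.
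- R. Anstee, L. Rónyai and A. Sali (2002). Shattering news. *Graphs and Combinatorics*.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng (2024). Regularization and optimal multiclass learning. *COLT*.
- J.-Y. Audibert (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- S. Ben-David and R. Urner (2014). The sample complexity of agnostic learning under deterministic labels. *COLT*.
- E. Boix-Adserà (2024). Towards a theory of model distillation. arXiv:2403.09053.
- O. Bousquet and N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- R. Dudley (1978). Central limit theorems for empirical measures. *Annals of Probability*.
- S. Dughmi, Y. Kalayci and G. York (2025). Is transductive learning equivalent to PAC learning? *ALT*.
- S. Hakimi (1965). On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*.
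- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*.
- D. Haussler, N. Littlestone and M. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*.
- L. Hu and C. Peale (2023). Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*.
- N. Kallus and X. Mao (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.
- P. Long (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*.
- A. Pajor (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.
- J. Robins, A. Rotnitzky and L. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- R. Urner, S. Shalev-Shwartz and S. Ben-David (2011). Access to unlabeled data can speed up prediction time. *ICML*.
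- B. Zhu, M. Ding, P. Jacobson, M. Wu, W. Zhan, M. Jordan and J. Jiao (2023). Doubly robust self-training. *NeurIPS*.

# Appendix

Appendix A compares our bounds with earlier ones. Appendix B gives the proofs, beginning with three supporting lemmas.

## A Comparison with Earlier Bounds

The table lists sufficient numbers of labels. Our bounds here are for expected excess error, whereas those of Hu and Peale hold in probability.

| Case | Earlier bound | This paper |
|---|---|---|
| $G=H$ | $v/\epsilon$ (Haussler et al.) | $v/\epsilon$ |
| Any pair with $D<\infty$ | $O(d\epsilon^{-2}\log^2(d/\epsilon))$ (Hu and Peale) | $D/\epsilon$ |
| Any pair with total $H$ | $O(d\epsilon^{-2}\log^2(d/\epsilon))$ (Hu and Peale) | $O(d/\epsilon^2)$ |
| Total classes, proper, $P$ known | $O(v/\epsilon)$ by fitting imputed labels | $O(\sqrt{dv}/\epsilon)$ |

When $G$ contains every function and $H$ is total, the second row recovers the finite-diameter fast rate of Ben-David and Urner.

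## B Proofs

### B.1 Supporting Lemmas

**Lemma B.1 (Standard facts).** Let $A\subseteq\{\pm1\}^m$ be nonempty with VC dimension at most $k$.

(a) (Sauer's lemma.) We have $|A|\le(m+1)^k$. If $1\le k\le m$, then $|A|\le(em/k)^k$.

(b) (Chaining; Dudley, 1978; Haussler, 1995.) For uniform $\sigma$, we have $\mathbb E\max_{u\in A}\langle\sigma,u\rangle\le C\sqrt{km}$.

(c) (Hakimi, 1965.) Give each vertex $u$ of a finite graph a nonnegative integer $c(u)$. If every vertex set $S$ spans at most $\sum_{u\in S}c(u)$ edges, then some orientation has out-degree at most $c(u)$ at every $u$.

For total $H$, we also use three elementary facts: $R_H(I)\le|I|$, the function $R_H$ is subadditive over disjoint unions, and it is nondecreasing in $I$. The last follows from Jensen's inequality.

For $\gamma\in(0,1)$ and $\theta\in\{\pm1\}$, let $Q_\theta$ be the law of a sign with mean $\theta\gamma$.

**Lemma B.2.** Let $\theta$ be a uniform sign. Let $a\in[-1,1]$ be a function of $s$ independent draws from $Q_\theta$ and of independent auxiliary randomness. Then
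$$\mathbb E[\theta a]\le\gamma\sqrt s,\qquad\Pr(\theta a\le0)\ge\frac{1-\gamma\sqrt s}2.$$

*Proof.* The Hellinger affinity of $Q_+^s$ and $Q_-^s$ is $(1-\gamma^2)^{s/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\gamma^2)^s}\le\gamma\sqrt s$, and this distance bounds $\mathbb E[\theta a]$. For the second claim, apply the first to the sign of $a$, with ties broken as $+1$. ∎

**Lemma B.3.** For every $A\subseteq\{\pm1\}^m$, there is a family $\mathcal S(A)$ of subsets of $[m]$ with the following properties.

(i) Every $I\in\mathcal S(A)$ is shattered by $A$.

(ii) $|E(A)|\le\sum_{I\in\mathcal S(A)}|I|$.

(iii) For every $\sigma\in\{\pm1\}^m$, there is a bijection $\phi_\sigma:A\to\mathcal S(A)$ such that $u_i=\sigma_i$ for all $u\in A$ and $i\in\phi_\sigma(u)$.

*Proof.* We use induction on $m$. Put $\mathcal S(A)=\emptyset$ if $A$ is empty. Put $\mathcal S(A)=\{\emptyset\}$ if $m=0$ and $A$ is nonempty.

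Otherwise, let $A_\pm=\{u':(u',\pm1)\in A\}$, and let $A_\cup$ and $A_\cap$ be their union and intersection. Define
$$\mathcal S(A)=\mathcal S(A_\cup)\ \cup\ \{I\cup\{m\}:I\in\mathcal S(A_\cap)\}.$$
Property (i) holds because each member of $A_\cup$ has an extension in $A$, and each member of $A_\cap$ has both extensions.

For (iii), write $u=(u',u_m)$ and $\sigma=(\sigma',\sigma_m)$. Let $\phi^\cup_{\sigma'}$ and $\phi^\cap_{\sigma'}$ be the bijections for $A_\cup$ and $A_\cap$, and set
$$\phi_\sigma(u)=\begin{cases}\phi^\cap_{\sigma'}(u')\cup\{m\}&\text{if }u'\in A_\cap\text{ and }u_m=\sigma_m,\\ \phi^\cup_{\sigma'}(u')&\text{otherwise.}\end{cases}$$
The first case uses each $u'\in A_\cap$ exactly once, and the second uses each $u'\in A_\cup$ exactly once. So $\phi_\sigma$ is a bijection with the required agreement.

Finally,
$$|E(A)|=|E(A_+)|+|E(A_-)|+|A_\cap|\le|E(A_\cup)|+|E(A_\cap)|+|A_\cap|.$$
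Since $|\mathcal S(A_\cap)|=|A_\cap|$, property (ii) follows by induction. ∎

### B.2 Proofs for Section 1

**Proof of Lemma 1.1.** A set shattered by both classes has $R_H(U)=|U|$, which gives the lower bound.

For the upper bounds, let $U$ be shattered by $G$, with $1\le m=|U|\le v\wedge n$. Let $K(\sigma)$ be a largest subset of $U$ on which some $h\in H$ agrees with $\sigma$. Then
$$R_H(U)=\mathbb E\big[|K(\sigma)|+|K(-\sigma)|-m\big]\le\mathbb E|K(\sigma)\cap K(-\sigma)|\le D,$$
because the intersection lies in a conflict set and is shattered by $G$.

The restriction of $H$ to $U$ has VC dimension at most $d$. For total $H$, Lemma B.1(b) gives $R_H(U)\le C\sqrt{dm}$.

For general $H$, we may assume $1\le d<\infty$, since $d=0$ implies $D=0$. For $t\in(0,1]$,
$$(1+t)^{|K(\sigma)|}\le\sum_{S\subseteq U}t^{|S|}\,\mathbf 1\{\text{some }h\in H\text{ agrees with }\sigma\text{ on }S\}.$$
By Lemma B.1(a), each indicator has expectation at most $(m+1)^d2^{-|S|}$. The right side thus has expectation at most $(m+1)^d(1+t/2)^m$.

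Put $a=d\log(m+1)$. Jensen's inequality and $\log(1+t)\ge t/(1+t)$ give $\mathbb E|K(\sigma)|\le(1+t)(a/t+m/2)$. Hence $R_H(U)\le tm+4a/t$. If $4a\le m$, take $t=2\sqrt{a/m}$ to get $R_H(U)\le4\sqrt{am}$. Otherwise $R_H(U)\le m\le2\sqrt{am}$. ∎

### B.3 Proofs for Section 2

**Proof of Lemma 2.1.** Draw $u$ uniformly from $A$ and, independently, $\sigma$ uniformly from $\{\pm1\}^m$. Let $I=\phi_\sigma(u)$ as in Lemma B.3. For every fixed $\sigma$, the set $I$ is uniform on $\mathcal S(A)$. Therefore $I$ is independent of $\sigma$.

For each $u$, fix $h_u\in H$ attaining $\ell(u)$, and let $M_u=\{i:h_u(x_i)\ne u_i\}$. We bound $\mathbb E|M_u\cap I|$ in two ways.

First, $I\subseteq\{i:\sigma_i=u_i\}$ and $\sigma$ is independent of $u$. Hence
$$\mathbb E|M_u\cap I|\le\tfrac12\,\mathbb E\,\ell(u).$$

Second, $u=\sigma$ on $I$ and $\sigma$ is independent of $I$. Hence
$$\mathbb E|M_u\cap I|\ge\mathbb E\min_{h\in H}|\{i\in I:h(x_i)\ne\sigma_i\}|=\tfrac12\,\mathbb E\big[|I|-R_H(I)\big].$$

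Combining these bounds with Lemma B.3(ii) gives
$$\frac{|E(A)|}{|A|}\le\mathbb E|I|\le\mathbb E\,\ell(u)+\mathbb E R_H(I).$$
The claim follows because $I$ is always shattered by $A$. ∎

**Proof of Theorem 2.1.** Consider a multiset of $n+1$ points, sorted by a fixed enumeration of $\mathcal X$. Let $V\subseteq\{\pm1\}^{n+1}$ be the set of patterns of those members of $G$ that are defined on all these points.

An index set shattered by some $A\subseteq V$ is shattered by $G$, so its complexity $R_H$ is at most $\Lambda_{n+1}$. By Lemma 2.1 and Lemma B.1(c), the graph $(V,E(V))$ has an orientation with out-degree at most $\ell(u)+\lceil\Lambda_{n+1}\rceil$ at each vertex $u$. Fix one such orientation for each multiset.

If the test point occurs in the training sample, the learner returns its label. Otherwise, it forms the graph for the training points and the test point. At most two vertices agree with the training labels. If there is one, the learner predicts according to it. If there are two, they are adjacent, and it predicts according to the head of their edge. If there are none, which has probability zero, it predicts $+1$.

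Draw $n+1$ independent points, and let $u$ be their true pattern. Each leave-one-out mistake corresponds to a different edge leaving $u$. By exchangeability, the learner's expected error is at most
$$\frac{\mathbb E\,\ell(u)+\lceil\Lambda_{n+1}\rceil}{n+1}.$$
Finally, $\mathbb E\,\ell(u)\le(n+1)\operatorname{err}(h)$ for every $h\in H$. ∎

**Proof of Theorem 2.2.** The upper bounds follow from Theorem 2.1 and Lemma 1.1. We prove the lower bounds in Setting IV. We may assume that the learner's output $F$ is total, since replacing $*$ by a sign cannot increase the error.

*Case 1.* Let $k=(d-1)\wedge n$, and take $k+1$ points shattered by both classes. Give $k$ of them mass $1/(2n)$ each and independent uniform labels. Give the last point the remaining mass and label $+1$. Some benchmark has error zero. Each of the $k$ points is unobserved with probability at least $1/2$, and is then misclassified with probability $1/2$. So
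$$\epsilon_n^{\mathrm{IV}}\ge\frac k{8n}.\tag{4}$$
This argument does not use $D<\infty$.

*Case 2.* For arbitrarily large $m$, there is an $m$-point set $U$ shattered by $G$ on which two benchmarks satisfy $h=-h'$. Let $P$ be uniform on $U$, and put $\gamma=1/(2\sqrt n)$. Draw a uniform sign $\theta$ and then independent $\xi_x\sim Q_\theta$. Choose a target with $g(x)=h(x)\xi_x$ on $U$.

Let $a=m^{-1}\sum_{x\in U}F(x)h(x)$. Given $\theta$, the sample and $F$, the signs $\xi_x$ at the unobserved points are still independent with law $Q_\theta$. There are at least $m-n$ such points. Thus $\operatorname{err}(F)$ differs from $(1-\gamma\theta a)/2$ by at most $n/m+m^{-1/2}$ in $L^1$.

Similarly, the error of $h$ when $\theta=1$, and of $h'$ when $\theta=-1$, differs from $(1-\gamma)/2$ by at most $m^{-1/2}$ in $L^1$. Therefore
$$\mathcal E(F)\ge\frac\gamma2(1-\theta a)-\zeta_m,\qquad\mathbb E|\zeta_m|\le\frac nm+\frac2{\sqrt m}.\tag{5}$$
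The sample reveals at most $n$ of the signs, so $\mathbb E[\theta a]\le1/2$ by Lemma B.2. Letting $m\to\infty$ gives $\epsilon^{\mathrm{IV}}_n\ge\gamma/4$.

*Case 3.* Take $P$ uniform on $2n$ points shattered by both classes, with uniform random labels. Some benchmark has error zero. At least half the points are unobserved, so the expected error is at least $1/4$. ∎

**Proof of Theorem 2.3.** Let $\kappa=\lfloor\bar v/\bar d\rfloor$.

If $\kappa<40$, let $G=H$ consist of all labelings of $\bar d$ points, extended by $+1$ at one further point. The argument for (4) gives the lower bound $\bar d/(8n)$. This suffices because $\bar v<40\bar d$.

Now let $\kappa\ge40$ and $K=2^{\kappa-1}$. The domain consists of a point $x_0$ and $\bar d$ disjoint blocks. Each block is a cube $\{\pm1\}^{2K}$ whose coordinates are indexed by $(\theta,J)\in\{\pm1\}\times[K]$. All hypotheses equal $+1$ at $x_0$. A member of $G$ selects one coordinate $(\theta_j,J_j)$ in each block $j$ and outputs that coordinate there. The class $H$ consists of the hypotheses that are constant on each block. Then $\operatorname{VC}(G)\le\log_2|G|=\kappa\bar d\le\bar v$ and $\operatorname{VC}(H)=\bar d$.

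Put $k=\min\{\kappa/2,\ n/\bar d\}\ge1$ and $\gamma=1/(4\sqrt k)$. Let $P$ give mass $k/n$ to each block and the remainder to $x_0$. Within a block, the coordinates are independent and coordinate $(\theta,J)$ has law $Q_\theta$. Draw the target uniformly from $G$. The benchmark equal to $\theta_j$ on each block $j$ has conditional error $(1-\gamma)/2$ on every block.

Fix a block $j$ and condition on which training indices fall in it. Let $s$ be their number, and add a test point from the block. The data outside the block are independent of $(\theta_j,J_j)$ and of these $s+1$ points.

Given $\theta_j$ and the $s+1$ points, their label vector equals $y$ with probability $N_y/K$. Here $N_y$ counts the coordinates $(\theta_j,J)$ that produce $y$. Over the draw of the points, $N_y$ is binomial with parameters $K$ and $p_y=Q_{\theta_j}^{s+1}(y)$.

Compare this joint law with the one in which the labels are drawn from $Q_{\theta_j}^{s+1}$ independently of the points. Their total variation distance is
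$$\frac12\sum_y\mathbb E\Big|\frac{N_y}K-p_y\Big|\le\frac12\sum_y\sqrt{\frac{p_y}K}\le\frac12\sqrt{\frac{2^{s+1}}K}=2^{(s-\kappa)/2}.$$
Under the second law, Lemma B.2 shows that any prediction of the test label errs with probability at least $(1-\gamma^2\sqrt s)/2$.

Since $s$ is binomial with mean $k$, we have $\mathbb E\sqrt s\le\sqrt k$ and $\mathbb E\,2^{s/2}\le e^{0.42k}$. The expected conditional error on block $j$ therefore exceeds $(1-\gamma)/2$ by at least
$$\frac\gamma2\big(1-\gamma\sqrt k\big)-2^{-\kappa/2}e^{0.42k}\ \ge\ \frac{3\gamma}8-e^{-0.136\kappa}\ \ge\ \frac\gamma4.$$
The last step uses $e^{-0.136\kappa}\le1/(32\sqrt{\kappa/2})$ for $\kappa\ge40$.

Summing over the blocks gives $\mathbb E\,\mathcal E\ge\bar d\sqrt k/(16n)$. The claim follows from $k\ge(\bar v\wedge n)/(4\bar d)$. ∎

**Proof of Theorem 2.4.** For the lower bound, Lemma B.2 gives $\Pr(\theta a\le0)\ge1/4$ in (5). On that event, $\mathcal E(F)\ge1/(4\sqrt n)-\zeta_m$. Take $m$ large, and then fix a target by averaging.

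The upper bound has four steps.

*Step 1: an auxiliary class.* For $g\in G$ and $h,h'\in H$, consider the hypothesis that equals $g(x)$ when $g(x)\in\{h(x),h'(x)\}$ and equals $*$ otherwise. Let $\mathcal C$ be the class of all such hypotheses.

If $\mathcal C$ shatters $U$, then so does $G$. The all-plus pattern on $U$ supplies two benchmarks, and the all-minus pattern supplies two more. The four conflict sets between the first two and the last two cover $U$. Hence $\operatorname{VC}(\mathcal C)\le4D$.

*Step 2: selecting examples.* Let $K_h=\{i:h(x_i)=y_i\}$. Choose $h_1\in H$ to maximize $|K_h|$, and then $h_2\in H$ to maximize $|K_h\setminus K_{h_1}|$. The examples in $W=K_{h_1}\cup K_{h_2}$ are consistent with a member of $\mathcal C$. For every $h\in H$,
$$|W\setminus K_h|-|K_h\setminus W|=|W|-|K_h|\ge|K_{h_2}\setminus K_{h_1}|\ge|K_h\setminus K_{h_1}|\ge|K_h\setminus W|.$$
That is,
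$$|W\setminus K_h|\ge2\,|K_h\setminus W|.\tag{6}$$

*Step 3: compression.* This step follows Alon et al. (2021). Apply Theorem 2.1 with both classes equal to $\mathcal C$. For every distribution on $W$, some sequence of $12D$ examples from $W$ yields a predictor with error at most $1/3$. By the minimax theorem, some distribution over such sequences errs at each point of $W$ with probability at most $1/3$.

Let $r$ be the smallest odd integer exceeding $18\log n$. By Hoeffding's inequality and a union bound, some $r$ sequences yield a majority vote that is correct on all of $W$. Put $s=12Dr$. For $J\in[n]^s$, let $F_J$ be the majority vote built in this way from the examples indexed by $J$. The learner outputs any $F_J$ that is correct on $W$. If $W$ is empty, any $J$ will do.

*Step 4: generalization.* We may assume $n\ge2s$, since the bound is otherwise trivial. Fix $h\in H$. For a given $J$, define
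$$Z_i=\mathbf 1\{F_J(x_i)=y_i\ne h(x_i)\}-2\cdot\mathbf 1\{F_J(x_i)\ne y_i=h(x_i)\}.$$
For the selected $J$, inequality (6) gives $\sum_iZ_i\ge0$, and so $\sum_{i\notin J}Z_i\ge-s$.

Now fix $J$ and condition on the examples it indexes. For $i\notin J$, let $\alpha=\Pr(Z_i=-2)$ and $\beta=\Pr(Z_i=1)$. Then $\alpha-\beta=\operatorname{err}(F_J)-\operatorname{err}(h)$, and
$$\mathbb E\,(3/2)^{Z_i}=1+\frac\beta2-\frac{5\alpha}9\le e^{-(\alpha-\beta)/2}.$$
If $\alpha-\beta>\epsilon>0$, Markov's inequality gives
$$\Pr\Big(\sum_{i\notin J}Z_i\ge-s\Big)\le(3/2)^se^{-n\epsilon/4}.$$

By a union bound over the $n^s$ sequences, with probability at least $1-\delta$ the output has error at most
$$\operatorname{err}(h)+\frac{4\big(s\log(3n/2)+\log(1/\delta)\big)}n.$$
Let $\operatorname{err}(h)$ decrease to its infimum, and use $s\le CD\log(en)$. ∎

### B.4 Proofs for Section 3

**Proof of Lemma 3.1.** Condition on $B_1,\dots,B_L$ and on the examples they index. Then $f$ and $T$ are fixed, $|T|\ge n/2$, and the points indexed by $T$ are independent with law $P$. In particular, (3) is unbiased for $\operatorname{err}(h)$.

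For any fixed $h^*\in H$,
$$\operatorname{err}(\hat h)-\operatorname{err}(h^*)\le\sup_{h\in H}\big(\operatorname{err}(h)-\widehat{\operatorname{err}}(h)\big)+\big(\widehat{\operatorname{err}}(h^*)-\operatorname{err}(h^*)\big)+\frac1n.$$
The middle term has mean zero. The $i$th summand in (3) equals $-y_ih(x_i)\mathbf 1\{i\in M\}$. By symmetrization, with $y_i$ absorbed into the random signs, the supremum has expectation at most $2\,\mathbb E R_H(M\cap T)/|T|$. Monotonicity of $R_H$ completes the proof. ∎

**Proof of Lemma 3.2.** Let $I$ be nonempty, and let $k$ be the largest size of a subset of $I$ shattered by $G$. We have $k\ge1$, since $e_i>0$ means that some member of $G$ disagrees with the target at $x_i$.

Let $W=\{i\in I:\hat g_B(x_i)\ne y_i\}$. By consistency, $B$ avoids $W$. Since $b/n\ge1/(4L)$, every fixed set $w$ satisfies
$$\Pr(W=w)\le(1-|w|/n)^b\le e^{-|w|/(4L)}.$$
The entropy of $W$ is therefore at least $\mathbb E|W|/(4L)\ge a|I|$, where $a=\tau/(4L)$.

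On the other hand, $W$ is determined by a pattern of $G$ on $I$. By Lemma B.1(a), its entropy is at most $k\log(e|I|/k)$. With $z=|I|/k$, we obtain
$$az\le1+\log z\le\frac{az}2+\log\frac2a,$$
where the second inequality is $\log t\le t-1$ at $t=az/2$. Hence $z\le\chi(a)$. ∎

**Proof of Theorem 3.1.** Both bounds are trivial if $n<2L$. Otherwise, by Lemma 3.1, it suffices to bound $\mathbb E R_H(M)$. Condition on the whole labeled sample. The $L$ voters then err at $x_i$ independently, each with probability $e_i$.

*The case $L\ge8\log n$.* Let $I=\{i:e_i\ge1/4\}$. For $i\notin I$, Hoeffding's inequality gives $\Pr(i\in M)\le e^{-L/8}\le1/n$. Thus $\mathbb E R_H(M\setminus I)\le1$.

Let $\chi_0=\chi(1/(16L))=32L\log(32L)$. By Lemma 3.2, we can repeatedly remove from $I$ a set that is shattered by $G$ and contains at least a fraction $1/\chi_0$ of the remaining indices. This partitions $I$ into at most $1+\chi_0\log n$ shattered sets. By monotonicity and subadditivity,
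$$\mathbb E R_H(M)\le1+(1+\chi_0\log n)\Lambda_n\le C(1+\Lambda_n)\log^3(en).$$

*The case $L=5$.* Here $\Pr(i\in M)\le10e_i^3$. For $j\ge1$, let
$$I_j=\{i:2^{-j}<e_i\le2^{1-j}\},\qquad\chi_j=\chi(2^{-j}/20)\le Cj2^j.$$
Almost surely, $M$ is contained in the union of the $I_j$.

Applying Lemma 3.2 to $I_j$ gives $|I_j|\le\chi_j(v\wedge n)$. Applying it to a subset of $I_j$ shattered by $H$ produces a set shattered by both classes. So $H$ has VC dimension at most $\chi_jd$ on $I_j$.

By Lemma B.1(b) and Jensen's inequality,
$$\mathbb E R_H(M\cap I_j)\le C\sqrt{\chi_jd\ \mathbb E|M\cap I_j|}\le C\chi_j8^{-j/2}\sqrt{d(v\wedge n)}\le Cj2^{-j/2}\sqrt{d(v\wedge n)}.$$
Summing over $j$ proves the claim. ∎

**Proof of Theorem 3.2.** If $\Lambda_n<12$, the claim follows from (4). Otherwise, let $U$ attain $\Lambda_n$. Fix distinct $z_0,z_1\in U$, and put $V=U\setminus\{z_0,z_1\}$.

*Step 1: placing the unused mass.* An *anchor* is a labeled distribution that is either a point mass at $z_0$ or $z_1$, or uniform on both. Let $H_0$ be the set of benchmarks with least error under the anchor. We claim that some anchor satisfies $R_{H_0}(U)\ge\Lambda_n/3$, with $H_0=H$ if it uses both points.

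Let $H_\pm=\{h\in H:h(z_0)=\pm1\}$. If one of these is empty, a point mass at $z_0$ gives $H_0=H$.

Next, suppose that some $h_+\in H_+$ and $h_-\in H_-$ agree at $z_1$. Let $H'$ be the set of benchmarks taking that value at $z_1$. With inner products taken on $U$,
$$\max_{h\in H}\langle\sigma,h\rangle\le\max_{h\in H_+}\langle\sigma,h-h_+\rangle+\max_{h\in H_-}\langle\sigma,h-h_-\rangle+\max\{\langle\sigma,h_+\rangle,\langle\sigma,h_-\rangle\},$$
because the first two terms on the right are nonnegative. Taking expectations gives
$$\Lambda_n\le R_{H_+}(U)+R_{H_-}(U)+R_{H'}(U).$$
Each of these three classes is $H_0$ for some point-mass anchor.

In the remaining case, all of $H_+$ takes one value $t$ at $z_1$, and all of $H_-$ takes $-t$. Label $z_0$ by $+1$ and $z_1$ by $-t$, with equal masses. Every benchmark then has error $1/2$, so $H_0=H$.

This proves the claim. For the resulting anchor, $R_{H_0}(V)\ge\Lambda_n/3-2\ge\Lambda_n/6$.

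*Step 2: choosing a scale.* Let $r(k)$ be the average of $R_{H_0}$ over the $k$-point subsets of $V$. It is nondecreasing, with $r(0)=0$ and $r(|V|)\ge\Lambda_n/6$. Repeatedly replacing $k$ by $\lfloor k/2\rfloor$ takes $|V|$ to zero in at most $\log_2(2n)$ steps. Hence some $k\ge1$ satisfies
$$r(k)-r(\lfloor k/2\rfloor)\ge\frac{\Lambda_n}{6\log_2(2n)}.$$

*Step 3: the instance.* Draw a uniform $k$-point subset $V'\subseteq V$. Give each of its points mass $1/(8n)$ and an independent uniform label $\sigma_x$. Distribute the remaining mass, which is at least $7/8$, according to the anchor. These labels are realized by $G$ because $U$ is shattered.

Every benchmark outside $H_0$ has larger error than every benchmark in $H_0$. We may therefore assume $\hat h\in H_0$, and then
$$\mathcal E(\hat h)=\frac1{16n}\Big(\max_{h\in H_0}\sum_{x\in V'}\sigma_xh(x)-\sum_{x\in V'}\sigma_x\hat h(x)\Big).$$

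Let $S\subseteq V'$ be the set of observed points. The maximum has expectation $r(k)$. Unobserved points contribute zero in expectation to the second sum, so that sum has expectation at most $\mathbb E R_{H_0}(S)$. By symmetry, $S$ is a uniform subset of $V$ given its size. Hence $\mathbb E R_{H_0}(S)=\mathbb E\,r(|S|)$.

We always have $|S|\le k$. Also $\mathbb E|S|\le k/8$, so $|S|\le k/2$ with probability at least $3/4$. Therefore
$$\mathbb E\,\mathcal E(\hat h)\ge\frac1{16n}\cdot\frac34\cdot\frac{\Lambda_n}{6\log_2(2n)}=\frac{\Lambda_n}{128\,n\log_2(2n)}.\qquad∎$$

### B.5 Proofs for Section 4

**Proof of Theorem 4.1.** For the upper bound, first suppose $N<n$. By symmetrization and Lemma B.1(b), empirical risk minimization on the labeled sample has expected excess error at most $C\sqrt{\bar d/n}$. This is of order $\sqrt{\bar d/(n+N)}$.

If $N\ge n$, use Definition 4 with $L=5$, replacing $P(h\ne f)$ by its frequency in the unlabeled sample. Given $f$, the class $\{\mathbf 1\{h\ne f\}:h\in H\}$ has VC dimension at most $\bar d$. The replacement preserves unbiasedness and adds at most $C\sqrt{\bar d/N}$ to the expected supremum in the proof of Lemma 3.1. The bound on $\mathbb E R_H(M)$ from the proof of Theorem 3.1 is unchanged. This gives the upper bound.

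For the lower bound, Theorem 2.3 supplies the first term, since a learner that knows $P$ can simulate unlabeled data.

For the second term, let $\mathcal X=[\bar d]\times\{\pm1\}$. Let $G$ contain only $g(j,y)=y$, and let $H$ contain all total functions that depend only on $j$. Put $m=n+N$ and $\gamma=\frac12\sqrt{\bar d/m}$. Draw independent uniform signs $\theta_j$, and set
$$P(j,y)=\frac{1+\gamma\theta_jy}{2\bar d}.$$

The excess error of $h\in H$ is $\gamma/\bar d$ times the number of $j$ at which $h$ differs from $\theta_j$. Each $j$ receives $m/\bar d$ draws on average. By Lemma B.2 and Jensen's inequality, the learner misses $\theta_j$ with probability at least $(1-\gamma\sqrt{m/\bar d})/2=1/4$. Its expected excess error is thus at least $\frac18\sqrt{\bar d/m}$.

The supremum over pairs is at least the larger of the two lower bounds, and hence at least half their sum. ∎
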